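# Approximating Maximally Violated Comb Inequalities in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comb inequalities are among the main cutting planes for the traveling salesman problem. A point of the subtour polytope violates such an inequality by at most 1/2. For points whose graph is planar, Fleischer and Tardos showed that a violation of 1/2 produces an odd cycle in an auxiliary graph, the semicut graph, and that any such odd cycle produces a comb with some positive violation.

We ask how much violation can be guaranteed for these planar points. We show that a cycle of length $2k+1$ yields a comb violated by at least $1/(2k)$, and that this bound is exact for every $k$. Thus, if a planar point on $n$ vertices violates some comb by 1/2, we find a comb violated by more than $1/(2n)$ in $O(n^2\log n)$ time. Unless P = NP, no polynomial algorithm can guarantee $n^{\varepsilon-1}$ instead, for any fixed $\varepsilon>0$. Deciding whether some comb is violated by 1/2 is NP-complete even for planar points whose values are multiples of 1/4.

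## 1 Introduction

Cutting plane algorithms for the symmetric *traveling salesman problem* (TSP) work with a nonnegative vector $x$ indexed by the edges of a complete graph on a set $V$ of $n$ vertices. The edges of positive value form the graph $G_x$. We write $x(F)$ for the total value of an edge set $F$, $x(U)$ for the value inside a vertex set $U$, $x(A,B)$ for the value between disjoint sets $A$ and $B$, and $\delta(U)$ for the set of edges leaving $U$.

The *subtour polytope* consists of the vectors with $x(\delta(U))\ge 2$ for all nonempty proper subsets $U$ of $V$, with equality when $|U|=1$. Throughout, a *point* is a member of this polytope. A point $x$ is *planar* if $G_x$ is planar, and a set $U$ is *tight* if $x(\delta(U))=2$.

A *comb* $K$ has a handle $H\subset V$ and pairwise disjoint teeth $T_1,\dots,T_t$. Here $t\ge3$ is odd, and both *halves* $A_i=T_i\cap H$ and $B_i=T_i\setminus H$ of each tooth are nonempty. Every tour satisfies the *comb inequality* [7]

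$$x(H)+\sum_{i=1}^t x(T_i)\le |H|+\sum_{i=1}^t|T_i|-\frac{3t+1}{2}. \tag{1}$$

The *violation* of $K$ is the left side of (1) minus the right side. It is convenient to work with the *cost*

$$\sigma_x(K)=x(\delta(H))+\sum_{i=1}^t x(\delta(T_i))-3t,$$

which is an affine function of $x$. We regard $H$ as a 2-coloring of $V$, and call the edges of $\delta(H)$ *bichromatic*. The following facts are known [4, 6, 9].

**Proposition 1.1** *At a point $x$, the violation of $K$ is $(1-\sigma_x(K))/2$. If $R$ is the set of bichromatic edges that lie inside no tooth, then*

$$\sigma_x(K)=\sum_{e\in R}x_e+\sum_{i=1}^t\ \sum_{U\in\{A_i,B_i,T_i\}}\frac{x(\delta(U))-2}{2}. \tag{2}$$

*If $2x$ is integral, then $\sigma_x(K)$ is a nonnegative integer, and each term of (2) is a multiple of 1/2.*

**Proof:** The degree constraints give $x(\delta(U))=2|U|-2x(U)$. This proves the first claim, and shows that cut values are integers when $2x$ is integral. For (2), use $x(\delta(H))=x(R)+\sum_i x(A_i,B_i)$ and $2x(A_i,B_i)=x(\delta(A_i))+x(\delta(B_i))-x(\delta(T_i))$. Every term of (2) is nonnegative. ■

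A comb of cost zero has violation 1/2 and is called *maximally violated*. Applegate, Bixby, Chvátal, and Cook [1] search for such combs heuristically. Fleischer and Tardos [6] give an $O(n^2\log n)$ algorithm for planar points that returns a violated comb whenever a maximally violated comb exists. The comb returned need not be maximally violated. Its violation may be $\alpha/2$ or $(1-\alpha)/2$, for a number $\alpha\in(0,1)$ that the algorithm does not control.

Carr [3] separates combs with a fixed number of teeth. Most later algorithms enlarge the class of inequalities. Caprara, Fischetti, and Letchford [2] find maximally violated mod-$k$ cuts, Letchford [9] separates domino-parity inequalities at planar points, and Fleischer, Letchford, and Lodi [5] separate a superclass of the simple combs. These three algorithms may return inequalities that are not combs.

Recently, Finet and Drouin-Touchette [4] proved that comb separation is NP-hard for half-integral, nonplanar points. As they observe, the half-integral planar case is solved by [6], since at a half-integral point every violated comb is maximally violated.

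In this paper, we ask how much of the violation 1/2 can be recovered at an arbitrary planar point. We show that more than $1/(2n)$ can always be recovered, within the time bound of [6], and that recovering $n^{\varepsilon-1}$ is NP-hard. We also find the exact violation that is certified by the odd cycles used in [6].

Section 2 states the results. Section 3 collects the facts we need about tight sets. Section 4 gives the algorithm and the examples that match its guarantee, and Section 5 proves hardness.

## 2 Outline of the Results

A *domino* is a pair $(A,B)$ of disjoint tight sets whose union is tight. Its *semicut* $e(A,B)$ is the set of edges of $G_x$ between $A$ and $B$. Let $x$ be planar, and fix an embedding of $G_x$. Each semicut is then a path in the planar dual (Lemma 3.1). The *semicut graph* has the faces of $G_x$ as its nodes, and for each semicut it has an edge joining the two ends of this path.

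Suppose an odd number of disjoint semicuts form a cut. A cut has even degree at every node of the dual, so the corresponding edges of the semicut graph have even degree at every face. Hence they contain an odd cycle. By (2), this applies to the semicuts $e(A_i,B_i)$ of a maximally violated comb.

Fleischer and Tardos [6] prove a partial converse: if the semicut graph has an odd cycle, then some comb is violated. They also compute the semicut graph in $O(n^2\log n)$ time, using a cactus from which a domino for any semicut can be read in $O(n)$ time. Our first two theorems give the exact quantitative form of their converse.

**Theorem 2.1** *Suppose the semicut graph of a planar point has a cycle of length $2k+1$. Then, for some $\ell$ with $1\le\ell\le k$, a comb with $2\ell+1$ teeth is violated by at least $\ell/(2k)$. Given the cycle and a domino for each of its edges, such a comb can be found in $O(kn)$ time.*

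Since $G_x$ has at most $2n-4$ faces, we have $k<n$, and the next statement follows.

**Corollary 2.2** *Given a planar point, in $O(n^2\log n)$ time we can either find a comb violated by more than $1/(2n)$, or certify that no comb is maximally violated.*

**Theorem 2.3** *For every $k\ge1$ there is a planar point on $5k+1$ vertices whose semicut graph has a cycle of length $2k+1$, and which violates no comb by more than $1/(2k)$.*

Theorem 2.3 limits what an odd cycle can certify. A different method might still do better when a maximally violated comb really exists. The next theorem limits all polynomial methods.

**Theorem 2.4** *Each of the following tasks is NP-hard.*

*(a) For fixed even $q\ge4$, given a planar point $x$ with $qx$ integral, distinguish the case that some comb is maximally violated from the case that no comb is violated by more than $1/q$.*

*(b) For fixed $\varepsilon\in(0,1)$, given a planar point on $n$ vertices that has a maximally violated comb, find a comb violated by at least $n^{\varepsilon-1}$.*

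When $qx$ is integral, every violation is a multiple of $1/q$, so the algorithm of [6] achieves $1/q$. Part (a) says that even the next possible value, $2/q$, cannot be guaranteed unless P = NP. The restriction on $q$ is necessary: for odd $q$ no comb is maximally violated, and for $q=2$ every violated comb is. Taking $q=4$ gives the following.

**Corollary 2.5** *It is NP-complete to decide whether a planar point has a maximally violated comb, even when $4x$ is integral.*

The algorithm repeatedly cuts an odd cycle into smaller ones. A telescoping sum shows that the pieces together lose no violation, so we can keep the piece that is best for its size. The points in Theorems 2.3 and 2.4 are convex combinations of half-integral points. Since the cost at a half-integral point is either zero or at least one, we can control all combs by studying only those of cost zero.

## 3 About Tight Sets

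We use two standard facts. First, if a tight set $U$ is divided into nonempty sets $P$ and $U\setminus P$, then

$$x(P,U\setminus P)=\tfrac12\big(x(\delta(P))+x(\delta(U\setminus P))-2\big)\ge1. \tag{3}$$

In particular, tight sets induce connected subgraphs, and semicuts have value one.

Second, say that $U$ and $U'$ *cross* if the four *corners* $U\cap U'$, $U\setminus U'$, $U'\setminus U$, and $V\setminus(U\cup U')$ are nonempty. If two tight sets cross, then their corners are tight and no edge of $G_x$ joins opposite corners. This follows from the identity

$$x(\delta(U))+x(\delta(U'))=x(\delta(U\cap U'))+x(\delta(U\cup U'))+2x(U\setminus U',U'\setminus U),$$

applied once as written and once with $U'$ complemented.

### 3.1 The Structure of Triples

In this subsection $x$ is planar. A *triple* is a partition $D=\{A,B,C\}$ of $V$ into three tight *parts*. Any two parts form a domino, so a triple has three semicuts. The next two lemmas restate structure found in [6] in the form we need.

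**Lemma 3.1** *In the planar dual, the three semicuts of a triple are internally disjoint paths with the same two distinct ends.*

**Proof:** Each part and its complement are connected, so $\delta(A)$, $\delta(B)$, and $\delta(C)$ are cycles of the dual. Any two of them share an edge, so their union $\Theta$ is 2-connected. Since the parts are connected, $\Theta$ contains no other nonempty cut of $G_x$. Thus $\Theta$ has cycle rank two, and it consists of three internally disjoint paths between two nodes. These paths are the pairwise intersections of the three cycles, which are the semicuts. ■

We call the two ends the *poles* of $D$, and write $\Theta(D)$ for the union of the three paths. A face *touches* a part if it has a boundary vertex in that part. The poles touch all three parts. A face not on $\Theta(D)$ touches only one.

Two triples are *nested* if a part of one and a part of the other together cover $V$. If $D$ and $D'$ are nested, exactly one part of $D$ contains two parts of $D'$. We say that this part *holds* $D'$.

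**Lemma 3.2** *Two triples that are not nested have the same poles.*

**Proof:** First consider distinct triples $\{A,B,C\}$ and $\{A,B',C'\}$ with a common part. Name the other parts so that some edge joins $A$ to $B\cap B'$. Then $B$ and $B'$ do not cross, so we may assume $B\subsetneq B'$. Now $B'$ and $C$ cross, so no edge joins $A$ to $B'\cap C$. Hence $e(A,B)=e(A,B')$, and the poles agree.

Now let $D$ and $D'$ be any triples that are not nested. Suppose $A\in D$ crosses $A'\in D'$, and put $O=V\setminus(A\cup A')$. Consecutive triples in the sequence

$$D,\qquad \{A,\ A'\setminus A,\ O\},\qquad \{A',\ A\setminus A',\ O\},\qquad D'$$

share a part, so all four have the same poles.

If no parts cross, then any two parts are disjoint or comparable. A part of one triple that properly contained a part of the other would then contain two of them, and the triples would be nested. So $D=D'$. ■

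### 3.2 Prisms

A *unit* is either an edge of value 1 or a cycle whose edges have value 1/2. Suppose $z$ consists of edge-disjoint units, with every vertex in exactly two. The *unit graph* has a node for each unit, and for each vertex it has an edge joining the two units that contain the vertex. A set *splits* a unit if it contains some but not all of the unit's vertices.

**Lemma 3.3** *If the unit graph is 2-connected, then $z$ is a point, and every tight set splits exactly two units.*

**Proof:** The degree constraints are clear. A nonempty proper subset $U$ of $V$ is a nonempty proper set of edges of the unit graph. By 2-connectivity, it shares at least two nodes with its complement. These nodes are the split units, and each contributes at least one to $z(\delta(U))$. ■

A *prism* has two disjoint cycles of the same odd length $m\ge3$, called *rims*, whose edges have value 1/2. Corresponding vertices of the rims are joined by $m$ disjoint paths of edges of value 1, called *spokes*, which together cover $V$. By Lemma 3.3, a prism is a point.

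**Lemma 3.4** *Let $K$ have cost zero at a prism. Then every tooth, and each half of every tooth, is a subpath of a spoke. Every bichromatic edge of the prism lies inside a tooth. Each rim is monochromatic, and the two rims have different colors.*

**Proof:** Consider the two units split by a tight set. If they are the rims, the set is a union of consecutive spokes. They cannot be edges of different spokes, since a third spoke would put both rims on the same side. In the remaining cases, the set or its complement is a subpath of a spoke.

It follows that there are two kinds of triples. In a triple of *type 0*, each part is a union of consecutive spokes. Each of its semicuts consists of the two rim edges between a pair of neighboring spokes. In a triple of *type $j$*, for $1\le j\le m$, two parts are adjacent subpaths of spoke $j$. Each of its semicuts is either one edge of spoke $j$ or the two rim edges at one end of that spoke.

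By (2), the halves of each tooth form a domino, and the bichromatic edges of the prism are the disjoint union of their semicuts. Let $t_j$ count the teeth whose triples have type $j$. A cut meets every cycle in an even number of edges. Applied to a rim, this shows that $t_0$ is even. Applied to the cycle formed by two neighboring spokes and the two rim edges between them, it shows that $t_1,\dots,t_m$ have the same parity. Since $t$ is odd, they are all odd.

Thus each spoke $j$ meets a tooth of type $j$. Since the teeth are disjoint, no tooth of another type contains spoke $j$. This excludes teeth of type 0, and forces every tooth of type $j$ to lie within spoke $j$. Hence no rim edge is bichromatic, and each spoke has an odd number of bichromatic edges. ■

## 4 The Violation Certified by an Odd Cycle

### 4.1 The Algorithm

Give each edge $e$ of the planar dual length $x_e$. For each triple, add an edge of length zero between its poles, called a *link*. This is essentially the auxiliary graph of Letchford [9], restricted to tight dominoes.

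A *circuit* of *order* $k\ge0$ is a simple cycle in this multigraph with exactly $2k+1$ links. Its *gain* is one minus its length. No two links of a circuit are parallel, so by Lemma 3.2 their triples are pairwise nested. We identify links with their triples, and call a link *free* if one of its parts holds all the other links of the circuit.

**Lemma 4.1** *Suppose a circuit of order $k$ has gain $g>0$ and all its links are free. Then $k\ge1$, and a comb with $2k+1$ teeth is violated by at least $g/2$.*

**Proof:** Write the links as $D_i=\{A_i,B_i,C_i\}$, where $C_i$ holds all the other links, and put $T_i=A_i\cup B_i$. For $i\ne j$, two parts of $D_j$ lie in $C_i$. The third part of $D_j$ contains $T_i$, so it holds $D_i$ and equals $C_j$. Hence the sets $T_i$ are disjoint.

Let $F$ be the set of dual edges on the circuit, so that $x(F)=1-g<1$. Replacing each link by the path $e(A_i,B_i)$ gives a closed walk in the dual. The edges used an odd number of times form a cut of $G_x$, say

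$$\delta(H)=F\ \triangle\ \bigcup_i e(A_i,B_i).$$

Let $P=(H\triangle A_i)\cap T_i$. All edges between $P$ and $T_i\setminus P$ belong to $F$, so by (3) one of these two sets is empty. Thus $H\cap T_i$ is $A_i$ or $B_i$.

In particular $H$ is nonempty and proper, and

$$2\le x(\delta(H))\le(2k+1)+(1-g).$$

So $k\ge1$. The handle $H$ and the tight teeth $T_i$ form a comb of cost at most $1-g$. ■

The only link of a circuit of order zero is free. Hence such a circuit never has positive gain.

When a link is not free, Fleischer and Tardos take one piece of the cycle and close it along part of a semicut, using the link or omitting it according to parity. We close all the pieces in this way and add up their gains.

**Lemma 4.2** *Let $\Gamma$ be a circuit of order $k$ and gain $g>0$, with a link $D$ that is not free. Then there is a circuit of order $k'$, with $1\le k'<k$, whose gain is at least $gk'/k$. It uses only links of $\Gamma$, and if it uses $D$, then $D$ is free in it.*

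**Proof:** Let $N$ and $S$ be the poles of $D$. Cut the path $\Gamma-D$ at all its faces $N=f_0,f_1,\dots,f_r=S$ that lie on $\Theta(D)$. Let the piece $P_i$ from $f_{i-1}$ to $f_i$ have length $s_i$ and $\lambda_i$ links. Then $\sum_i s_i=1-g$ and $\sum_i\lambda_i=2k$.

We claim that all links of one piece are held by the same part of $D$. Assign each link to the part that holds it, and each dual edge to a part that contains an end of the corresponding edge of $G_x$. In both cases, the two faces joined by the edge touch the assigned part. An interior face of $P_i$ touches only one part, so consecutive edges of $P_i$ are assigned to the same part. This proves the claim. Since $D$ is not free, it follows that $\lambda_i<2k$ for every $i$.

Let $\alpha_i$ be the distance from $N$ to $f_i$ along a semicut of $D$ through $f_i$. The rest of that semicut leads to $S$ and has length $1-\alpha_i$. We extend $P_i$ to a closed walk $W_i$ as follows.

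If $\lambda_i$ is even, join $f_{i-1}$ and $f_i$ to opposite poles, and add the link $D$. The shorter of the two ways to do this adds length $1-|\alpha_i-\alpha_{i-1}|$.

If $\lambda_i$ is odd, join $f_{i-1}$ and $f_i$ to the same pole. The shorter of the two ways to do this adds length $1-|\alpha_i+\alpha_{i-1}-1|$.

To treat the two cases together, define

$$\tau_i=\begin{cases}\alpha_i&\text{if }\lambda_1+\dots+\lambda_i\text{ is even},\\ 1-\alpha_i&\text{otherwise,}\end{cases}\qquad g_i=|\tau_i-\tau_{i-1}|-s_i,\qquad k_i=\lfloor\lambda_i/2\rfloor.$$

In both cases, $W_i$ has length $1-g_i$ and has $2k_i+1$ links, none repeated. It therefore contains a circuit $\Gamma_i$ of order at most $k_i$ and gain at least $g_i$. Since $\tau_0=0$ and $\tau_r=1$,

$$\sum_i g_i\ \ge\ 1-\sum_i s_i\ =\ g,\qquad\text{while}\qquad \sum_i k_i\le k.$$

If $k_i=0$, then $g_i\le0$ by Lemma 4.1. So some $i$ with $k_i\ge1$ has $g_i/k_i\ge g/k$. The circuit $\Gamma_i$ has positive gain, so its order $k'$ satisfies $1\le k'\le k_i<k$, and its gain is at least $gk'/k$. All its links other than $D$ come from $P_i$, so they are held by one part of $D$. ■

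```
FindComb(Γ)
    while some link D of Γ is not free
        Cut Γ − D at the faces of Θ(D), and compute all g_i and k_i.
        Among the pieces with k_i ≥ 1, choose one maximizing g_i / k_i.
        Replace Γ by Γ_i.
    Return the comb of Lemma 4.1.
```

Figure 1: Finding a comb from an odd cycle of semicuts

**Proof of Theorem 2.1:** The given cycle is a circuit of order $k$ and gain one. Apply the algorithm in Figure 1. By Lemma 4.2, the order drops in each round and the ratio of gain to order does not. We end with a circuit of some order $\ell\ge1$ and gain at least $\ell/k$, and Lemma 4.1 gives the comb.

For the run time, label the vertices by their parts in each of the $2k+1$ triples, and choose a representative vertex in every part. This takes $O(kn)$ time. The part of $D$ that holds $D'$ is the one containing at least two representatives of $D'$, so we can test whether a link is free in $O(k)$ time. Each link is tested only once, since a free link stays free, and a link used for cutting becomes free or disappears.

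In each of the fewer than $k$ rounds, we compute all $g_i$ and $k_i$ and build only the chosen circuit. This takes $O(n)$ time, and so does finding the final handle. ■

### 4.2 The Bound Is Exact

We now construct $k$ prisms that share an odd cycle of semicuts, although no two of them share a maximally violated comb.

Take vertices $c_0$ and $a_j,b_j,c_j,u_j,v_j$ for $1\le j\le k$. For $1\le i\le k$, the vector $z^i$ has value 1 on $c_0a_1$, on $b_kc_k$, and on every $u_jv_j$. Its other nonzero values are as follows.

| Index | Value | Edges |
|---|---|---|
| $j<i$ | 1 | $a_jb_j,\ b_ju_j,\ v_ja_{j+1},\ c_{j-1}c_j$ |
| $j=i$ | 1/2 | the triangles $a_ib_iu_i$ and $c_{i-1}c_iv_i$ |
| $j>i$ | 1 | $a_jb_j,\ a_ju_j,\ v_jc_{j-1},\ b_{j-1}c_j$ |

Each $z^i$ is a prism whose rims are the two triangles. Its *middle* spoke is the edge $u_iv_i$. Its *left* spoke is

$$c_{i-1},\dots,c_0,\ a_1,b_1,u_1,v_1,\ a_2,\dots,v_{i-1},\ a_i.$$

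Its *right* spoke is a path $\rho_i$ from $b_i$ to $c_i$ through all vertices of index greater than $i$. Explicitly, $\rho_k=b_k,c_k$, and $\rho_{j-1}$ consists of $b_{j-1}$, then $\rho_j$ reversed, then $a_j,u_j,v_j,c_{j-1}$.

**Lemma 4.3** *If $i<j$, no comb has cost zero at both $z^i$ and $z^j$.*

**Proof:** Suppose some comb does, and apply Lemma 3.4 to both prisms. The vertices $b_i$ and $c_i$ lie on different rims of $z^i$, so they have different colors. Hence one of $b_ic_{i+1}$ and $c_ic_{i+1}$ is bichromatic. The first is an edge of $z^i$ and the second is an edge of $z^j$, so the bichromatic one lies inside a tooth $T$. This tooth is a subpath of a spoke in both prisms.

If $j=i+1$, then $c_{i+1}$ is on the right spoke of $z^j$, while $b_i$ and $c_i$ are on the left spoke. This is a contradiction, so let $j>i+1$.

If $T$ contains $c_{i+1}$ and $b_i$, then, following the left spoke of $z^j$, it contains $a_i$. But $a_i$ and $b_i$ are on different spokes of $z^i$. If $T$ contains $c_{i+1}$ and $c_i$, then it contains all of $\rho_i$ except possibly $b_i$, and so it contains $a_j$ and $b_j$. But these are on different spokes of $z^j$. ■

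**Proof of Theorem 2.3:** Let $x=(z^1+\dots+z^k)/k$. By Proposition 1.1 and Lemma 4.3, every comb has cost at least one at $k-1$ of the prisms. Its cost at $x$ is therefore at least $1-1/k$, and its violation is at most $1/(2k)$.

To see that $x$ is planar, we add the vertices in order of index, keeping $b_j,c_j,v_j$ on a common face. At the start, $c_0$ plays all three roles. Draw the path $c_{j+1},v_{j+1},u_{j+1},a_{j+1}$ in the common face. The edges $b_jc_{j+1}$, $c_jc_{j+1}$, $c_jv_{j+1}$, $v_ja_{j+1}$ can be drawn in this order on one side of the path. On the other side, place $b_{j+1}$ and join it to $u_{j+1}$ and $a_{j+1}$. Now $b_{j+1},c_{j+1},v_{j+1}$ share a face. At the end, draw $b_kc_k$ in the common face.

It remains to find the odd cycle. For $1\le j<k$, let $V_j$ be the set of vertices of index greater than $j$. Four edges leave $V_j$. In every $z^i$, the pair $v_ja_{j+1}$, $b_jc_{j+1}$ has total value one, and so does the pair $c_jc_{j+1}$, $c_jv_{j+1}$. Thus $(\{c_j\},V_j)$ is a domino of $x$, with the second pair as its semicut. The $k+2$ edges $u_jv_j$, $c_0a_1$, and $b_kc_k$ have value one, so each of them is also a semicut.

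For $j\ge1$, give $c_j$ and $v_j$ the color $j\bmod 2$, and give $a_j,b_j,u_j$ the other color. Color $c_0$ like $c_1$. The bichromatic edges are exactly those of the $2k+1$ disjoint semicuts just listed. So the semicut graph has an odd cycle of length at most $2k+1$. By Theorem 2.1, a shorter odd cycle would give a violation greater than $1/(2k)$. Hence the length is exactly $2k+1$. ■

## 5 Hardness

We prove Theorem 2.4 by mixing a prism $y$ with a small multiple of a second half-integral point $z$. Any comb with a large violation must have cost zero at $y$, so it has a tooth on every spoke. The point $z$ then tests it against many copies of a hard problem.

### 5.1 Planar Systems of Equations

A *planar system* is a plane bipartite multigraph whose nodes are 0/1 *variables* and *constraints*. One constraint, the *disequation*, has degree two and requires its neighbors to differ. Every other constraint is an *equation*. It has degree four and requires $h_1+h_3=h_2+h_4$, where $h_1,\dots,h_4$ are the values at the ends of its edges in cyclic order. Equivalently,

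$$(h_1=h_2\text{ and }h_3=h_4)\quad\text{or}\quad(h_1=h_4\text{ and }h_2=h_3). \tag{4}$$

Complementing all variables takes a solution to a solution.

Finet and Drouin-Touchette [4] use the same equation in their nonplanar reduction. In the plane it describes curves that may not cross, and the next lemma is a variant of the hardness of finding noncrossing cycles, due to Kratochvíl, Lubiw, and Nešetřil [8]. We derive it from a theorem of Pilz [10, Theorem 2]: 3-SAT remains NP-complete when the input includes a cycle $\kappa$ through all variables and clauses whose union with the variable–clause incidence graph is planar.

**Lemma 5.1** *It is NP-hard to decide whether a planar system has a solution.*

**Proof:** We may assume that no clause contains a variable twice. Embed the incidence graph together with $\kappa$, drawing any edge common to both as two parallel edges. For each node, thicken the node and the nearer halves of its edges into a disc. Do this so that two discs overlap in a small *lens* at the middle of each incidence edge, meet in a single *joint* at the middle of each edge of $\kappa$, and are otherwise disjoint.

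Within each disc, draw simple arcs between its two joints. A clause gets one arc for each literal, which enters the lens of that literal and no other lens. A variable gets one arc for each truth value, which enters exactly the lenses of the literals that this value makes false. Two arcs enter each lens, and we make them cross there. Arcs of the same disc may also cross. We draw everything in general position, with polynomially many crossings. The formula is satisfiable if and only if we can select one arc in each disc so that no two selected arcs cross.

Stretch one joint into a short, uncrossed arc $e_0$. Take the regions of the drawing as variables. Put an equation at every crossing, joined to the four regions around it, and put the disequation on $e_0$, joined to the regions on its two sides. This is a planar system.

A noncrossing selection forms a simple closed curve together with $e_0$. Giving the value 1 to the regions inside the curve, and 0 to the others, solves the system.

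Conversely, take a solution, and call a piece of an arc *active* if the values on its two sides differ. By (4), at each crossing either no piece is active, or just the two pieces of one arc are active. So the active pieces form whole arcs, no two of which cross. An even number of active arcs end at each joint, and at each end of $e_0$. Since $e_0$ is active, going around $\kappa$ shows that each disc has an odd number of active arcs. Selecting one in each disc completes the proof. ■

### 5.2 The Construction

Fix a planar system without isolated variables, and an even integer $q\ge4$. Choose a face at the disequation as the outer face. Draw the system with polygonal edges so that the disequation is the unique leftmost point, all four edges at each equation leave to the right, and the nodes and bends have distinct horizontal coordinates. Such a drawing, with polynomially many bends, is obtained from any polygonal drawing by moving the disequation through the outer face and rerouting the edges near each equation.

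Draw a vertical line through each node and bend, and one more line between each consecutive pair of these. Wherever the interior of an edge meets a line, subdivide the edge by a new variable. An edge between two variables means that they are equal.

Now every edge joins consecutive lines, and the first line contains only the disequation. Each line contains at most one constraint, and the line after a constraint contains none. Place $q$ copies of this drawing side by side and add one empty line, so that the number of lines is odd.

Replace each node by a *block*, a sequence of vertices listed from top to bottom. A block has one *port* $p_i$ for each edge at its node. The blocks, and the units of $z$ inside them, are as follows.

| Node | Block | Units of $z$ |
|---|---|---|
| variable of degree $d$ | $w_0,p_1,w_1,\dots,p_d,w_d$ | the triangles $w_{i-1}p_iw_i$ |
| disequation | $w_0,p_1,w_1,w_2,p_2,w_3$ | the triangles $w_0p_1w_1$ and $w_2p_2w_3$, and the edge $w_1w_2$ |
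| equation | $p_1,a,p_2,p_3,b,p_4$ | the edges $p_2a$, $ab$, and $bp_3$ |

The ports are assigned first to the edges on the left and then to the edges on the right, each in order from top to bottom.

Each line becomes a spoke of the prism $y$. If the line contains a disequation, the spoke is just that block. Otherwise, the spoke starts at a new top vertex, runs through the blocks of the line in order, and ends at a new bottom vertex. The rims join the top ends, and the bottom ends, in the cyclic order of the lines.

A *gate* is a spoke edge that is not inside a block, or the edge $w_1w_2$ of a disequation block. The gates are pairwise disjoint.

The units of $z$ are the two rims, the gates, the units in the table, and the *wires*. There is one wire for each edge of the drawing; it has value 1 and joins the two ports of that edge. Finally, put

$$x=\Big(1-\frac2q\Big)y+\frac2q\,z. \tag{5}$$

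In $G_x$, the vertices $a,p_2,p_3,b$ form a ladder with two rungs. It plays the role of the three-rung ladder in [4].

**Lemma 5.2** *The vector $z$ is a point, $x$ is a planar point, and $qx$ is integral.*

**Proof:** Every vertex lies in exactly two units of $z$. We build the unit graph by adding paths with distinct ends. Each spoke without an equation gives a path between the two rims. There are at least two such spokes, so together they give a 2-connected graph.

On a spoke with an equation, the four wires of the equation end in four distinct triangles of the next spoke, which are already present. We add three paths. The first goes from the top rim through the units above $p_1$ and the wire at $p_1$. The second goes from the bottom rim through the units below $p_4$ and the wire at $p_4$. The third goes through the wire at $p_2$, the edges $p_2a$, $ab$, $bp_3$, and the wire at $p_3$.

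Each remaining wire joins two distinct triangles. Hence the unit graph is 2-connected, and $z$ is a point by Lemma 3.3. So is $x$, by convexity. Also $qx=(q-2)y+2z$ is integral, because $q$ is even.

For planarity, draw the spokes on the vertical lines and the rims above and below them. The wires between two lines occur in the same order at both ends, so they do not cross. Each triangle has one edge outside its spoke, which we draw on the side opposite to the wire at its port. We draw each edge $ab$ on the left. ■

Because every wire leaves its spoke, few sets are tight in both $y$ and $z$.

**Lemma 5.3** *A subpath $I$ of a spoke with $|I|\ge2$ is tight in $z$ if and only if it is a gate, or one of the sets $\{a,p_2\}$, $\{p_3,b\}$, $\{a,p_2,p_3,b\}$ in an equation block.*

**Proof:** The set $I$ is tight exactly when $z(I)=|I|-1$, and this holds for the listed sets.

Conversely, suppose $I$ is tight. The subgraph of $G_z$ induced by $I$ is connected, and contains no wire or rim edge. Its biconnected components are edges of value 1, edges of value 1/2, and triangles of total value 3/2. A component with $r$ vertices has value at most $r-1$, with equality only for an edge of value 1. The numbers $r-1$ sum to $|I|-1$, so all the components are edges of value 1.

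Hence $I$ is a gate or a subpath of $p_2,a,b,p_3$. In the second case its vertices must also be consecutive in the order $a,p_2,p_3,b$, which leaves the three listed sets. ■

### 5.3 The Gap

**Lemma 5.4** *If the system has a solution, then $x$ has a maximally violated comb.*

**Proof:** By complementing, assume that the upper neighbor of the disequation has value 1. Use this solution in every copy.

Color each variable block with its value, and each remaining port with the color at the other end of its wire. In a disequation block, color each triangle like its port. In an equation block, color $a$ like $p_1$ and $b$ like $p_4$. Color the top rim 1 and the bottom rim 0, which agrees with the colors in the disequation blocks. Let $H$ be the set of vertices of color 1.

Take all bichromatic gates as teeth. In an equation block with $h_1=h_2\ne h_3=h_4$, add the tooth $\{a,p_2,p_3,b\}$. In one with $h_1=h_4\ne h_2=h_3$, add the teeth $\{a,p_2\}$ and $\{p_3,b\}$.

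These teeth are disjoint, and every bichromatic edge of $y$ or $z$ lies inside one of them. Each tooth contains exactly one bichromatic spoke edge. So each spoke has an odd number of teeth, and the total is odd and at least three. The teeth and their halves are tight in both $y$ and $z$. By (2), the comb has cost zero at both points, and hence at $x$. ■

**Lemma 5.5** *If the system has no solution, then $x$ violates no comb by more than $1/q$.*

**Proof:** Let $K$ be any comb. If $\sigma_y(K)\ge1$, then $\sigma_x(K)\ge1-2/q$ by (5), as required. By Proposition 1.1, the only other case is $\sigma_y(K)=0$, and then Lemma 3.4 applies.

Consider the expression (2) for $\sigma_z(K)$. To each copy of the system, charge the terms of the teeth on its spokes, and the terms of the edges with both ends on its spokes. No term is charged twice.

Suppose some copy is charged zero. Its teeth and their halves are then tight in $z$, so its teeth are among the sets of Lemma 5.3. Moreover, each bichromatic edge of $y$ or $z$ in the copy lies inside a tooth. It follows that its triangles and wires are monochromatic, and so are its edges $p_1a$ and $bp_4$. Thus each variable block has a single color, which we take as its value, and variables joined by an edge are equal.

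The disequation holds, because its two triangles meet different rims. Now consider an equation block. If $\{a,p_2,p_3,b\}$ is a tooth, then its halves are $\{a,p_2\}$ and $\{p_3,b\}$ by Lemma 5.3, so $h_1=h_2$ and $h_3=h_4$. Otherwise, neither $ab$ nor $p_2p_3$ lies inside a tooth, so $h_1=h_4$ and $h_2=h_3$. In both cases (4) holds. We have found a solution, which is a contradiction.

So each of the $q$ copies has positive charge. By Proposition 1.1, each charge is at least 1/2. Therefore $\sigma_z(K)\ge q/2$, and $\sigma_x(K)\ge1$. ■

**Proof of Theorem 2.4:** The construction takes time polynomial in $q$ and the size of the system. Part (a) follows from Lemmas 5.1, 5.2, 5.4, and 5.5.

For part (b), let $n_0$ be the number of vertices on the spokes of one copy, so that $n=qn_0+2\le2qn_0$. Choose

$$q=(2n_0)^{\lceil1/\varepsilon\rceil},$$

which is even and polynomial in $n_0$. Since $q^\varepsilon>(2n_0)^{1-\varepsilon}$, we have $q>n^{1-\varepsilon}$.

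If the system has a solution, then $x$ has a maximally violated comb. If it has none, then every violation is at most $1/q<n^{\varepsilon-1}$. Given a polynomial algorithm for the task in (b), we could therefore decide the system by running the algorithm on $x$ up to its time bound and checking its output. ■
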